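# Bayes factor consistency for testing stationarity with the dynamic Whittle likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Kirch, Lee and Meyer proposed to decide between stationarity and local stationarity by a Bayes factor built from the dynamic Whittle likelihood and a bivariate Bernstein-Dirichlet process prior. Both hypotheses are infinite-dimensional, both can reproduce a stationary spectrum, and the likelihood is misspecified. We prove that this Bayes factor is nevertheless consistent. The result concerns the norm-restricted prior used in their theory, with standard tail conditions on the polynomial degrees, and windows of order between $T^{1/4+\eta}$ and $T^{2/3}$. It covers stationary linear processes with four moments and nonlinear processes with summable cumulants, provided the spectral density is positive with Hölder smoothness above three. The posterior probability of non-stationarity then decays polynomially, and faster than every power of $T$ unless the spectral density is a polynomial. Local departures from such linear processes are detected, at a nearly parametric rate for infinitely smooth spectra. The order four of the moment condition is sharp: for i.i.d. data with tail index in $(2,4)$ and thinning factor 1 or 2, the wrong model is selected with probability tending to one.

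## 1 Introduction

Before a spectrum is estimated, one has to decide whether it may be treated as constant over time. For the locally stationary processes of Dahlhaus (1997), the question is whether the time-varying spectral density $f(u,\lambda)$ depends on rescaled time $u$. Frequentist tests of this hypothesis have an extensive theory, see e.g. Paparoditis (2010) and Dette et al. (2011).

A Bayesian answer was suggested by Tang et al. (2023). Their BDP-DW method models $f$ as a Dirichlet mixture of Bernstein polynomials of random order $k_1$ in time and $k_2$ in frequency. The prior is updated with a Whittle-type likelihood for the moving periodogram of Häfner and Kirch (2017). Stationarity corresponds to $\{k_1=1\}$ and is assessed by the Bayes factor of this event. Their posterior consistency theorem implies that a fixed non-stationary spectrum is eventually recognized. For a stationary series, however, the procedure is supported only by simulations. Contraction around the truth does not decide the matter, because the models with $k_1\geqslant2$ approximate a stationary spectrum just as well as those with $k_1=1$.

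This is a known difficulty of Bayesian nonparametric testing. The general theory of Ghosal et al. (2008) needs an upper bound for the prior mass of the larger model that beats a lower bound for the smaller one. Results are available for finite-dimensional null models (see also Hairault et al., 2022) and for Pólya trees (Holmes et al., 2015). For Dirichlet mixtures, Beraha et al. (2021) identify the missing upper bound as the obstacle to consistency under the null, both in their work and in Bhattacharya and Dunson (2012) and Tokdar and Martin (2019). In the present problem, the models $k_1=1$ and $k_1=2$ consist of one and two unknown functions of frequency. A comparison of contraction rates cannot be expected to separate them.

The likelihood adds a second difficulty. It ignores the overlap of the windows and all fourth-order cumulants, so its scores need not have their nominal variance. This can reverse a Bayes factor. Suppose that $d$ centred scores of variance $\sigma^2$ are treated as independent with variance one, and that the alternative gives their means independent $N(0,s)$ priors. The expected log Bayes factor in favour of the false alternative is
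$$\frac d2\left(\frac{\sigma^2s}{1+s}-\ln(1+s)\right).$$
If $\sigma^2>1$ and $s$ is small, this grows linearly in $d$.

We show that the Bernstein-Dirichlet process prior overcomes both difficulties. Under the assumptions on the window, the process and the prior stated below, the posterior probability of $\{k_1=1\}$ tends to one for stationary series. The prior does not depend on the sample size and the likelihood is not recalibrated. To our knowledge, this is the first consistency theorem for a nonparametric Bayes factor between stationarity and local stationarity. We also give a detection rate for local alternatives, and show that four moments cannot be replaced by fewer.

The proof compares the two marginal likelihoods without evaluating either of them precisely. It uses the quasi-invariance of gamma and Dirichlet processes under multiplication by a function (Tsilevich et al., 2001). We multiply the weights of a nearly stationary mixture by many different functions. The resulting copies are disjoint, have comparable prior mass, and have almost the same time average. Their number is a penalty on the larger model, and it outgrows any constant inflation of the score variance.

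Section 2 recalls the likelihood and states the assumptions on the data. Section 3 contains the result on the prior and the three results on the Bayes factor. Section 4 discusses their scope. All proofs are given in the supplementary material.

## 2 Dynamic Whittle likelihood under stationarity

We observe a centred time series at times $1-m,\dots,T+m$. Let $N=2m+1$, $\lambda_j=2j/N$ and $j(t)=1+((t-1)\bmod m)$, and put $x_t=(t/T,\lambda_{j(t)})$.

**Definition 1** (Dynamic Whittle likelihood; Tang et al., 2023)**.** The moving periodogram ordinates are
$$\mathrm{MI}_t=\frac1{2\pi N}\left|\sum_{\nu=-m}^{m}X_{t+\nu}\,e^{-\mathrm i\pi\nu\lambda_{j(t)}}\right|^2 .$$
For a thinning factor $i\in\{1,2,3\}$, let $\mathcal T=\{1\leqslant t\leqslant T':\lceil t/m\rceil\equiv1 \bmod i\}$, where $T-3m\leqslant T'\leqslant T$. The *dynamic Whittle likelihood* is
$$L(f)=\prod_{t\in\mathcal T}\frac1{f(x_t)}\exp\left(-\frac{\mathrm{MI}_t}{f(x_t)}\right).\tag{2.1}$$

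The freedom in $T'$ allows an incomplete last block to be kept or dropped.

**Assumption $\mathcal A$.1.** *For some $\eta_0>0$ and all large $T$, $m\geqslant T^{1/4+\eta_0}$. Moreover, $m=O(T^{2/3})$.*

The upper bound is that of Tang et al. (2023). The range contains the choice $m\propto T^{1/3}$, which optimizes their contraction rate.

**Assumption $\mathcal A$.2** (Stationary process)**.**

*(a) One of the following holds.*

- *(i) $X_t=\sum_ja_0(j)\varepsilon_{t-j}$, where $\sum_j|a_0(j)|<\infty$ and the $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and $\mathrm E\varepsilon_1^4<\infty$.*
- *(ii) $\{X_t\}$ is centred and strictly stationary, $\mathrm EX_0^{24}<\infty$, and $\sum_{h_1,\dots,h_{p-1}}|\mathrm{cum}(X_0,X_{h_1},\dots,X_{h_{p-1}})|<\infty$ for $2\leqslant p\leqslant24$.*

*(b) The spectral density $f_0(\lambda)=(2\pi)^{-1}\sum_h\mathrm{cov}(X_0,X_h)\cos(\pi\lambda h)$ is positive and belongs to the Hölder class $C^\alpha(\mathbb R)$ for some $\alpha>3$.*

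Every causal and invertible ARMA process whose i.i.d. innovations have four moments satisfies this assumption. Throughout, a function of $\lambda$ is also regarded as a function on $[0,1]^2$ that is constant in $u$.

## 3 Model selection with the BDP-DW method

### 3.1 Dispersion of the Bernstein-Dirichlet process prior

As in Tang et al. (2023), the parameter space is
$$\Theta=\left\{f\in C^1([0,1]^2):\ \delta\leqslant f\leqslant M_0,\ \|\partial_1f\|_\infty\leqslant M_1,\ \|\partial_2f\|_\infty\leqslant M_2\right\},$$
with positive constants for which $f_0$ satisfies all the inequalities strictly. Let $\beta_{r,k}$ be the $\mathrm{Beta}(r,k-r+1)$ density. For $k=(k_1,k_2)$ and a real $k_1\times k_2$ array $W$, put
$$f_W(u,\lambda)=\sum_{r=1}^{k_1}\sum_{s=1}^{k_2}W_{rs}\,\beta_{r,k_1}(u)\,\beta_{s,k_2}(\lambda).$$

**Assumption $\mathcal A$.3** (The prior)**.** *Let $f=f_W$ with $W_{rs}=\tau\,G\big((\frac{r-1}{k_1},\frac r{k_1}]\times(\frac{s-1}{k_2},\frac s{k_2}]\big)$, where $G,\tau,k_1,k_2$ are independent and*

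*(a) $G$ is a Dirichlet process with weight $M$ whose base measure has a continuous positive density on $[0,1]^2$;*

*(b) $\tau$ has a continuous positive density $\pi_\tau$ on $(0,\infty)$;*

*(c) the mass function $\rho_l$ of $k_l$ satisfies $c_1e^{-c_2n\ln n}\leqslant\rho_l(n)\leqslant c_3e^{-c_4n}$ for $l=1,2$, all $n\geqslant1$ and positive constants $c_1,\dots,c_4$.*

Part (c) includes the choice $\rho_l(n)\propto e^{-0.01n\ln n}$ of Tang et al. (2023). Following them, the prior $\Pi_0$ is this hierarchical law conditioned on $f\in\Theta$. We write $\Pi_T$ for the posterior under (2.1), and $\Pi_k$ for the law of $W$ given $k$ before conditioning.

Let $\bar f(\lambda)=\int_0^1f(u,\lambda)\,\mathrm du$ denote the time average. The function $\bar f_W$ is the mixture of order $(1,k_2)$ built from the same $\tau$ and $G$. Hence
$$\text{the law of }\bar f_W\text{ under }\Pi_{(k_1,k_2)}\text{ equals the law of }f_W\text{ under }\Pi_{(1,k_2)}.\tag{3.1}$$

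The next theorem says that, among the mixtures with nearly a given time average, the nearly stationary ones are very rare. It does not involve the data. For $0<\eta\leqslant1/12$ put
$$K=T^{1/4-\eta},\qquad R=\sqrt{K/T}\,\ln T,\qquad D_l=\min\left\{k_l,\sqrt{k_l\ln T}\right\}.$$
Products of arrays are taken entrywise.

**Theorem 3.1** (Prior dispersion)**.** *Let Assumption $\mathcal A$.3 hold, and let $\mu=\mu_T\geqslant\delta$ be functions of $\lambda$ that are bounded in $C^3([0,1])$. Put*
$$A_k=\{W\geqslant0:\ f_W\in\Theta,\ \|f_W-\mu\|_2\leqslant R\}.$$
*There are $c,C>0$ such that, for large $T$, $2\leqslant k_1\leqslant K$ and $k_2\leqslant K$, there is a set $\mathcal V$ of at least $T^{cD_1\sqrt{k_2}}$ arrays with entries in $[-\frac12,\frac12]$ and the following properties.*

*(a) The sets $(1+v)A_k$, $v\in\mathcal V$, are pairwise disjoint, and so are the sets $(1-v)A_k$.*

*(b) $\|\bar f_{(1\pm v)W}-\bar f_W\|_2\leqslant T^{-1/2}$ for all $v\in\mathcal V$ and $W\in A_k$.*

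*(c) $\int_{A_k}\Phi((1\pm v)W)\,\Pi_k(\mathrm dW)\leqslant C\int_{(1\pm v)A_k}\Phi\,\mathrm d\Pi_k$ for all $v\in\mathcal V$ and measurable $\Phi\geqslant0$.*

### 3.2 Bayes factor consistency and rate of evidence

The Bayes factor of Tang et al. (2023) is $B_{01}=\Pi_T(k_1=1)/\Pi_0(k_1=1)$. Consistency under stationarity means that it converges to its largest possible value $1/\Pi_0(k_1=1)$. Equivalently, the Bayes factor of $\{k_1=1\}$ against $\{k_1\geqslant2\}$ diverges.

**Theorem 3.2** (Consistency under stationarity)**.** *Under Assumptions $\mathcal A$.1, $\mathcal A$.2 and $\mathcal A$.3, the following holds for $i=1,2,3$.*

*(a) There is $c>0$ such that, with probability tending to one,*
$$\Pi_T(k_1\geqslant2)\leqslant\sum_{n\geqslant1}T^{-c\sqrt n}\,\Pi_T(k_1=1,k_2=n)+e^{-T^{1/7}}\leqslant2T^{-c}.$$
*In particular, $B_{01}\to1/\Pi_0(k_1=1)$ in probability.*

*(b) If $f_0$ is not a polynomial on $[0,1]$, then $\Pi_T(k_1\geqslant2)=o_{\mathrm P}(T^{-A})$ for every $A>0$.*

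*Remark.* An ARMA spectrum is analytic and periodic, so it is a polynomial only if it is constant. Also, $\Pi_T(k_1\geqslant2)$ is the total variation distance between $\Pi_T$ and $\Pi_T(\cdot\mid k_1=1)$. The whole posterior therefore merges, at the stated rate, with the one obtained when stationarity is known.

### 3.3 Local alternatives and heavy tails

For a fixed non-stationary spectrum, $B_{01}\to0$ follows from Theorem 3.2 (a) of Tang et al. (2023) under their assumptions. The strong preference for stationarity found above also leaves shrinking departures detectable. Consider
$$X_{t,T}=\sum_j\big(a_0(j)+\theta_T\,a_1(t/T,j)\big)\varepsilon_{t-j},\tag{3.2}$$
where the $a_1(\cdot,j)$ are continuous real functions on $\mathbb R$ with $\sum_j\sup_u|a_1(u,j)|<\infty$. The time-varying spectrum is $f_0+\theta_Th+O(\theta_T^2)$, where
$$h(u,\lambda)=\frac1\pi\sum_{j,j'}a_0(j)\,a_1(u,j')\cos(\pi\lambda(j-j')).$$

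**Theorem 3.3** (Local alternatives)**.** *Let Assumptions $\mathcal A$.1 and $\mathcal A$.3 hold and $i\in\{1,2,3\}$. Let the data follow (3.2), with $a_0$ and $\{\varepsilon_t\}$ as in Assumption $\mathcal A$.2 (a)(i) and (b), and suppose that $h\neq\bar h$ on $[0,1]^2$. If $\theta_T\to0$ and $\theta_T\geqslant T^{-\alpha/(2\alpha+2)}\ln T$, then for some $c>0$, with probability tending to one,*
$$\Pi_T(k_1=1)\leqslant\exp(-cT\theta_T^2).$$

For infinitely smooth $f_0$, this covers $\theta_T=T^{-a}$ for every $0<a<1/2$. The last theorem shows that the order of the moment condition in Theorem 3.2 cannot be lowered.

**Theorem 3.4** (Inconsistency under heavy tails)**.** *Let Assumptions $\mathcal A$.1 and $\mathcal A$.3 hold and $i\in\{1,2\}$. Let the $X_t$ be i.i.d. with mean 0 and variance 1, and suppose that $x^\gamma\,\mathrm P(|X_1|>x)$ has a positive finite limit as $x\to\infty$ for some $\gamma\in(2,4)$. Then for some $c>0$, with probability tending to one,*
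$$\Pi_T(k_1=1)\leqslant\exp\left(-cT^{4/\gamma-1}/\ln^2T\right).$$

## 4 Discussion and outlook

Theorem 3.2 gives a theoretical basis for model selection with the BDP-DW method. It agrees with Table 2 of Tang et al. (2023), where the median Bayes factors for the two stationary examples lie at or very near their upper bound. Theorem 3.4 is a warning for applications. Their simulations show that estimation is fairly robust to $t_3$ innovations, but with thinning factor 1 or 2 a long i.i.d. $t_3$ sample will be declared non-stationary.

Theorem 3.1 makes no reference to the likelihood. It should therefore be useful for other time-frequency pseudo-likelihoods as well.

Some questions remain open. We assume more than three derivatives, whereas posterior consistency needs one. The extra smoothness keeps the stationary posterior away from the boundary of $\Theta$, and we do not know whether it is necessary. The theorems concern the prior used in the theory of Tang et al. (2023). Their software omits the restriction to $\Theta$ and uses a modified basis and finite truncations, and this variant is not covered. Finally, we do not claim that the rate in Theorem 3.3 is optimal for finite $\alpha$, and Theorem 3.4 leaves out $i=3$.

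# Supplementary materials

## A Proofs

The positive constants $c,C$ may change from line to line, but do not depend on $T$, $k$ or $W$. All statements are for large $T$, and $o(\cdot)$ is uniform in $k$ and $W$. Sums over $t$ run over $\mathcal T$, and $\|\psi\|_T^2=T^{-1}\sum_t\psi(x_t)^2$. Put
$$\Lambda=\ln T,\qquad\kappa=\Lambda^{2/5},\qquad\Delta=\frac1m+\frac mT,\qquad d_0=\lceil T^{1/(2\alpha+2)}\rceil .$$
Except in the proof of Theorem 3.1, we fix $0<\eta\leqslant\min\{\eta_0,1/12\}$ with $1/(\alpha+1)<1/4-\eta$. Then
$$\Delta=O(T^{-1/4-\eta}),\qquad d_0^2\Lambda^2=o(K),\qquad\kappa D_1D_2=o\big(D_1\sqrt{k_2}\,\Lambda\big).\tag{A.1}$$
The last relation drives the argument. Fitting noise in the time direction raises the log-likelihood by at most $C\kappa D_1D_2$, while Theorem 3.1 gives a penalty of $cD_1\sqrt{k_2}\,\Lambda$.

### A.1 Auxiliary deterministic results

In this section, $\mu$ is as in Theorem 3.1. We use Jackson's approximation theorem and the classical inequalities for a polynomial $p$ of degree less than $d$ on $[0,1]$ (see e.g. DeVore and Lorentz, 1993):
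$$\|p\|_\infty\leqslant d\|p\|_2,\qquad\|p'\|_2\leqslant Cd^2\|p\|_2,\qquad|p'(u)|\leqslant\min\Big\{2d^2,\frac d{\sqrt{u(1-u)}}\Big\}\|p\|_\infty.\tag{A.2}$$
The orthonormal Legendre polynomials $P_a$ on $[0,1]$ satisfy (Szegő, 1975, Section 7.3)
$$P_a(u)^2\leqslant C\min\{a+1,\ (u(1-u))^{-1/2}\}.\tag{A.3}$$

Part (a) of the next proposition is the spectral decomposition of the Bernstein-Durrmeyer operator (Derriennic, 1981). Here $k$ is a single integer.

**Proposition A.1.** *(a) Let $Q_0,\dots,Q_{k-1}$ be the orthonormal polynomials of the uniform distribution on $\{1,\dots,k\}$. Then*
$$\beta_{r,k}(u)=\sum_{a<k}\sigma_aQ_a(r)P_a(u),\qquad\sigma_a^2=\prod_{\nu=1}^a\frac{k-\nu}{k+\nu}.$$
*Moreover, $\sigma_a\leqslant e^{-a^2/(2k)}$, and $\sigma_a\geqslant e^{-2a^2/k}$ if $a\leqslant k/2$.*

*(b) If $p$ has degree at most $d$ and $k\geqslant Cd^2+2$, then $p=k^{-1}\sum_r\hat p_r\beta_{r,k}$ with $|\hat p_r-p(\frac{r-1}{k-1})|\leqslant Cd^2\|p\|_\infty/k$.*

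*Proof.* (a) The operator $(Up)(r)=\int p\,\beta_{r,k}$ has adjoint $U^*y=k^{-1}\sum_ry_r\beta_{r,k}$. The moments of the beta and binomial distributions give
$$Uu^a=\frac{r(r+1)\cdots(r+a-1)}{(k+1)\cdots(k+a)},\qquad U^*[(r-1)\cdots(r-a)]=(k-1)\cdots(k-a)\,u^a.$$
Both operators preserve degrees and they are mutually adjoint. Hence $UP_a=\sigma_aQ_a$ and $U^*Q_a=\sigma_aP_a$, where $\sigma_a^2$ is the product of the two leading coefficients. The bounds follow because $\ln\frac{1+x}{1-x}\geqslant2x$ on $[0,1)$ and $\ln\frac{1+x}{1-x}\leqslant3x$ on $[0,\frac12]$.

(b) The Bernstein operator $\mathcal B$ of degree $k-1$ maps the polynomials of degree at most $d$ into themselves. It satisfies $\|\mathcal Bp-p\|_\infty\leqslant C\|u(1-u)p''\|_\infty/k$ (DeVore and Lorentz, 1993, Chapter 10). Bernstein's inequality for the trigonometric polynomial $p((1+\cos\vartheta)/2)$ and (A.2) give $\|u(1-u)p''\|_\infty\leqslant Cd^2\|p\|_\infty$. A Neumann series now yields $\|\mathcal B^{-1}p-p\|_\infty\leqslant Cd^2\|p\|_\infty/k$. Take $\hat p_r=(\mathcal B^{-1}p)(\frac{r-1}{k-1})$. □

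From now on $k=(k_1,k_2)$. We write $\sigma_a,Q_a$ for the objects belonging to $k_1$, and $\sigma'_b,Q'_b$ for those belonging to $k_2$. For arrays, $\langle\cdot,\cdot\rangle$ and $|\cdot|_p$ refer to the uniform distribution on the cells, so that $|p|_\infty\leqslant\sqrt{k_1k_2}\,|p|_2$. With $W(p)=\sum_{r,s}W_{rs}\,p(r,s)$,
$$f_W(u,\lambda)=\sum_{a,b}\sigma_a\sigma'_b\,W(Q_aQ'_b)\,P_a(u)P_b(\lambda).\tag{A.4}$$
For an array $p=\sum p_{ab}Q_aQ'_b$, it follows that
$$W(p)=\iint p^*f_W,\qquad p^*=\sum_{a,b}\frac{p_{ab}}{\sigma_a\sigma'_b}P_aP_b.\tag{A.5}$$

We say that a function has *effective degree* $(d_1,d_2)$ if it is within $O(T^{-3})$, in the $C^2$-norm, of a polynomial of degree less than $d_1$ in $u$ and less than $d_2$ in $\lambda$. If $k_1,k_2\leqslant T$ and $\sum|W_{rs}|\leqslant2M_0$, then $f_W$ has effective degree $(CD_1,CD_2)$. Indeed, truncate (A.4) at these degrees. In each omitted term, $\sigma_a\sigma'_b\leqslant T^{-C^2/2}$, while the other factors and the number of terms are bounded by fixed powers of $T$.

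This truncation commutes with time averaging. Its errors are negligible in all the estimates below, and we use it without further comment. Note that $\sum W_{rs}=\iint f_W\in[\delta,M_0]$ if $f_W\in\Theta$.

**Proposition A.2.** *Under Assumption $\mathcal A$.1 the following holds.*

*(a) If $\psi$ is bounded in $C^1$, then $i\|\psi\|_T^2=\|\psi\|_2^2+O(\Delta)$.*

*(b) For polynomials $p$ of degrees $O(\sqrt{K\Lambda})$, both $i\|p\|_T^2$ and $m^{-1}\sum_j\|p(\cdot,\lambda_j)\|_2^2$ equal $(1+o(1))\|p\|_2^2$. If $\bar p=0$ and the degree in $u$ is less than $d$, then*
$$\Big|\sum_{t:j(t)=j}p(x_t)\Big|\leqslant Cd^2\|p(\cdot,\lambda_j)\|_2 .$$

*(c) If $W\geqslant0$, $f=f_W\in\Theta$ and $k_1,k_2\leqslant T$, then $\|f-\mu\|_2^2\leqslant C\|f-\mu\|_T^2+o((k_1+k_2)/T)$.*

*Proof.* The $\lambda_j$ form an equispaced grid in $[0,1]$, and so do the points $t/T$ with $j(t)=j$. In each case the step $\Delta'$ is $O(\Delta)$ and the gaps at the ends are $O(\Delta')$. On such a grid,
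$$\Big|\Delta'\sum_y\psi(y)-\int\psi\Big|\leqslant C\Delta'\big(\|\psi\|_\infty+\|\psi'\|_1\big),\qquad\|\psi\|_2^2\leqslant C\Delta'\sum_y\psi(y)^2+C\Delta'^4\|\psi''\|_2^2.$$
The second inequality follows by linear interpolation, with linear extrapolation at the ends. The first, applied in each variable, gives (a). Together with (A.2) and $K\Lambda\Delta\to0$, it also gives (b).

For (c), recall that $\partial_lf$ is bounded. By the last inequality in (A.2), the squared $L_2$-norm of $\partial_l^2f$ along any line in direction $l$ is at most $CD_l^2\Lambda\leqslant Ck_l\Lambda^2$. Apply the second grid inequality to $f-\mu$, first in $\lambda$ and then in $u$, and use $\Delta^4\Lambda^2=o(1/T)$. □

We next show that closeness of $f_W$ to $\mu$ determines the low-order moments of $W$. For $k_1\geqslant2$, let $e_1=\max\{1,\lfloor D_1/30\rfloor\}$. Let $e_2=\lfloor c_0\sqrt{k_2}\rfloor$ if $k_2\geqslant k^\circ$, and $e_2=0$ otherwise. The constants $c_0<1$ and $k^\circ$ are chosen in the next proof. Put
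$$V=\operatorname{span}\{Q_aQ'_b:\ 1\leqslant a\leqslant e_1,\ 0\leqslant b\leqslant e_2\},\qquad J=\dim V\geqslant cD_1\sqrt{k_2}.$$
Let $\mathcal P$ be the space of arrays given by polynomials of degree at most $2e_1$ in $r$ and $2e_2$ in $s$. It contains $V$ and all products of two elements of $V$. By Proposition A.1 (a),
$$(\sigma_a\sigma'_b)^{-1}\leqslant CT^{8/900}\leqslant T^{0.01}\qquad\text{whenever }Q_aQ'_b\in\mathcal P.\tag{A.6}$$
The case $D_1<30$ involves only finitely many $k_1$ and is absorbed in $C$.

**Proposition A.3.** *There is an array $\hat\mu\geqslant\delta/2$ such that, for all $W$ and all $p\in\mathcal P$,*
$$|W(p)-\langle p,\hat\mu\rangle|\leqslant T^{0.01}\,\|f_W-\mu\|_2\,|p|_2 .$$

*Proof.* Let $\tilde\mu$ be the $L_2$-projection of $\mu$ onto the polynomials of degree at most $2e_2$. Write $\tilde\mu=k_2^{-1}\sum_s\hat\mu_s\beta_{s,k_2}$, and regard $\hat\mu$ as constant in $r$. Then $\iint p^*\mu=\iint p^*\tilde\mu=\langle p,\hat\mu\rangle$, so the inequality follows from (A.5) and (A.6).

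If $e_2=0$, then $\hat\mu=\int\mu\geqslant\delta$. Otherwise, Jackson's theorem and (A.2) give $\|\tilde\mu-\mu\|_\infty\leqslant Ce_2^{-2}$. By Proposition A.1 (b), $\hat\mu\geqslant\delta-Ce_2^{-2}-Cc_0^2$. Choose $c_0$ small and then $k^\circ$ large. □

### A.2 A uniform bound for the stochastic term

Let $\xi_t=\mathrm{MI}_t-\mathrm E\,\mathrm{MI}_t$. Up to the factor $(2\pi)^{-1}$, $\mathrm{MI}_t$ is $|\phi_t^*X|^2$, where
$$\phi_t(n)=N^{-1/2}e^{\mathrm i\pi\lambda_{j(t)}(n-t)}\,\mathrm I\{|n-t|\leqslant m\}.$$
For real weights $z_t$ we therefore have $\sum_tz_t\mathrm{MI}_t=X^\top AX$ with $A=(2\pi)^{-1}\operatorname{Re}\sum_tz_t\phi_t\phi_t^*$.

**Proposition A.4.** *The columns $A_n$ of $A$ satisfy $\|A_n\|^2\leqslant CN^{-1}\sum_{t:|t-n|\leqslant m}z_t^2$. In particular, $\|A\|_F^2\leqslant C\sum_tz_t^2$.*

*Proof.* By duality, it suffices to show that $\sum_t|\phi_t^*y|^2\leqslant C\|y\|^2$. We use the identity $2\nu j=(\nu+j)^2-\nu^2-j^2$, as in Bluestein (1970). For $t=lm+j$ with $1\leqslant j\leqslant m$, it gives
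$$|\phi_t^*y|=\Big|\sum_{|\nu|\leqslant m}\tilde y_{j+\nu}\,N^{-1/2}e^{\mathrm i\pi\nu^2/N}\Big|,\qquad\tilde y_n=y_{lm+n}\,e^{-\mathrm i\pi n^2/N}.$$
For fixed $l$ this is a convolution. Its transfer function $N^{-1/2}\sum_{|\nu|\leqslant m}e^{\mathrm i\pi\nu^2/N+\mathrm i\nu\vartheta}$ is uniformly bounded by van der Corput's second derivative test (Graham and Kolesnik, 1991, Theorem 2.2). Each coordinate of $y$ enters at most four blocks $l$. □

**Theorem A.1.** *Let Assumption $\mathcal A$.1 hold, and let the data be as in Theorem 3.2 or 3.3. There are events $\Omega_T$ with $\mathrm P(\Omega_T)\to1$ on which*
$$\Big|\sum_tp(x_t)\xi_t\Big|\leqslant\sqrt{\kappa Td_1d_2}\,\|p\|_2$$
*for all $1\leqslant d_1,d_2\leqslant\sqrt T$ and all polynomials $p$ of degrees less than $d_1$ and $d_2$.*

*Proof.* For $a,b\leqslant2\sqrt T$, let $z_t=T^{-1/2}P_a(t/T)P_b(\lambda_{j(t)})$ and $Y_{ab}=\sum_tz_t\xi_t$. By (A.3),
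$$z_t^2\leqslant CT^{-1}w(t/T)\,w(\lambda_{j(t)}),\qquad w(u)=(u(1-u)+1/T)^{-1/2}.$$
This envelope does not depend on $a,b$, and its sum over $t$ is bounded. Indeed, the $t$ within $m$ of $0$ or $T$ contribute $O(\Lambda\sqrt{m/T})$ by the Cauchy-Schwarz inequality. For the other $t$, the factor $w(t/T)$ varies by a bounded ratio within each block, $\sum_jw(\lambda_j)\leqslant Cm$, and $\int w\leqslant\pi$.

We claim that for each $B\geqslant1$ there is an event $E_B$, not depending on $a,b$, such that
$$\mathrm P(E_B)\geqslant1-C/B,\qquad\mathrm E\big[Y_{ab}^{12}\,\mathrm I_{E_B}\big]\leqslant C_B.\tag{A.7}$$

*Linear processes.* Here $X=\Psi\varepsilon$, where $|\Psi_{nn'}|$ is bounded by a fixed summable function of $n-n'$. Thus $Y_{ab}=\varepsilon^\top H\varepsilon-\operatorname{tr}H$ with $H=\Psi^\top A\Psi$. By Proposition A.4 and the envelope, the columns satisfy $\|H_n\|^2\leqslant\omega_n$, where $\omega_n$ does not depend on $a,b$ and $\sum_n\omega_n\leqslant C$. Let $E_B=\{\omega_n\varepsilon_n^4\leqslant B\text{ for all }n\}$. Markov's inequality gives the first part of (A.7).

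On $E_B$ we may replace $\varepsilon_n$ by $\tilde\varepsilon_n=\varepsilon_n\mathrm I\{\omega_n\varepsilon_n^4\leqslant B\}$. Put $\zeta_n=\tilde\varepsilon_n-\mathrm E\tilde\varepsilon_n$. Then
$$|\mathrm E\tilde\varepsilon_n|\leqslant C\omega_n^{3/4},\qquad|\mathrm E\tilde\varepsilon_n^2-1|\leqslant C\omega_n^{1/2},\qquad\omega_n\zeta_n^4\leqslant C_B.$$
If $H^\circ$ is the off-diagonal part of $H$, the quadratic form becomes
$$\sum_nH_{nn}(\tilde\varepsilon_n^2-1)+2\zeta^\top H^\circ\mathrm E\tilde\varepsilon+(\mathrm E\tilde\varepsilon)^\top H^\circ\mathrm E\tilde\varepsilon+\zeta^\top H^\circ\zeta .$$
The third term is bounded. In the first two, the $n$-th coefficient is $O(\omega_n^{1/2})$. They are therefore sums of independent, uniformly bounded variables with bounded total mean and variance, and all their moments are bounded.

For the last term, let $\zeta'$ be an independent copy of $\zeta$. Decoupling, symmetrization and the moment inequality for Rademacher chaos (de la Peña and Giné, 1999, Chapter 3) give
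$$\mathrm E(\zeta^\top H^\circ\zeta)^{12}\leqslant C\,\mathrm E\Big(\sum_{n,n'}H_{nn'}^2\,\zeta_n^2\,(\zeta'_{n'})^2\Big)^6\leqslant C\,\mathrm E\Big(\sum_n\omega_n\zeta_n^4\Big)^6\leqslant C_B.$$
The final step holds because the summands are independent, non-negative and bounded, with bounded total mean.

*Summable cumulants.* Let $E_B$ be the whole space. By the moment-cumulant formula (Brillinger, 1981, Section 2.3), $\mathrm EY_{ab}^{12}$ is a sum over partitions of the 24 indices of twelve factors $A_{nn'}$. Centring removes the partitions that contain a singleton, or a block consisting exactly of the two indices of one factor.

Fix the index differences within each block. One free index per block remains, and it occurs in at least two different factors. As a function of its free indices, each factor has $\ell_2$-norm at most $\|A\|_F$. Summing out one index at a time with the Cauchy-Schwarz inequality gives the bound $\|A\|_F^{12}\leqslant C$. The cumulants are summable over the differences, so (A.7) follows.

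*Conclusion.* Let $d_1,d_2\leqslant2\sqrt T$ be powers of two. By (A.7) and the inequalities of Minkowski and Markov, the probability that $E_B$ occurs and $\sum_{a<d_1,b<d_2}Y_{ab}^2>\kappa d_1d_2/4$ is at most $C_B\kappa^{-6}$. There are $O(\Lambda^2)$ such pairs, and $\Lambda^2\kappa^{-6}\to0$. Let $T\to\infty$ and then $B\to\infty$. The assertion follows by expanding $p$ in the basis $P_aP_b$ and applying the Cauchy-Schwarz inequality. □

On $\Omega_T$, the choice $p=1$ gives $\sum_t\mathrm{MI}_t\leqslant CT$, and hence $\sum_t|\xi_t|\leqslant CT$. Let $S(f)=\sum_t\xi_t/f(x_t)$.

**Proposition A.5.** *On $\Omega_T$, $|S(f)|\leqslant C\sqrt\kappa\,T^{3/4}$ for all $f\in\Theta$. If $f,g\in\Theta$ have effective degree $(d_1,d_2)$ with $d_1,d_2\leqslant T^{2/5}$, then*
$$|S(f)-S(g)|\leqslant C\sqrt{\kappa Td_1d_2}\,\|f-g\|_2+1.$$

*Proof.* By Jackson's theorem, $1/f$ is uniformly within $CT^{-1/4}$ of a polynomial of degrees less than $T^{1/4}$. This gives the first bound. For the second, replace $f$ and $g$ by their polynomial approximations and write
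$$\frac1f-\frac1g=\frac{g-f}{4M_0^2}\sum_{n\geqslant0}\Big(1-\frac{fg}{4M_0^2}\Big)^n.$$
The $n$-th term has degrees less than $(2n+1)d_l$ and $L_2$-norm at most $Ce^{-cn}\|f-g\|_2$. Apply Theorem A.1 for $n\leqslant C\Lambda$. The remaining terms sum to $O(T^{-3})$ uniformly. □

### A.3 Proof of Theorem 3.1 and further bounds on the prior

Let $g_{rs}\asymp1/(k_1k_2)$ be the Dirichlet parameters of the cells, so that $\sum g_{rs}=M$. With $\tau=\sum W_{rs}$, the density of $\Pi_k$ is
$$\Gamma(M)\,\pi_\tau(\tau)\,\tau^{1-M}\prod_{r,s}\frac{W_{rs}^{g_{rs}-1}}{\Gamma(g_{rs})}.\tag{A.8}$$

*Proof of Theorem 3.1.* Note that $R=o(T^{-3/8})$. Let $\mathcal V$ be a maximal $T^{-0.365}$-separated subset of the ball $\{v\in V:|v|_2\leqslant T^{-0.28}\}$. A comparison of volumes gives $|\mathcal V|\geqslant T^{0.085J}$. Moreover, $|v|_\infty\leqslant K|v|_2\leqslant1/2$ on this ball.

(a) Suppose that $(1+v)W=(1+v')W'$ with $W,W'\in A_k$ and $v,v'\in\mathcal V$. Put $p=v-v'$. Then $pW=(1+v')(W'-W)$, and hence
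$$W(p^2)=W'\big((1+v')p\big)-W\big((1+v')p\big).$$
By Proposition A.3, the left-hand side is at least $(\delta/2-T^{0.01}RK)|p|_2^2\geqslant\delta|p|_2^2/4$, and the right-hand side is at most $3T^{0.01}R\,|p|_2$. Thus $|p|_2=o(T^{-0.365})$, which forces $v=v'$. The same argument applies to $-\mathcal V$.

(b) The difference in question is $\pm\bar f_{vW}$, and $\bar f_{vW}=\sum_b\sigma'_bW(vQ'_b)P_b$ by (A.4). The array $vQ'_b$ has mean zero in $r$ for every $s$, so $(vQ'_b)^*$ is orthogonal to $\mu$. Its degrees are at most $e_1$ and $b^+=\min\{b+e_2,k_2-1\}$. By (A.5),
$$\sigma'_b\,|W(vQ'_b)|\leqslant\frac{\sigma'_b}{\sigma_{e_1}\sigma'_{b^+}}\,R\,|vQ'_b|_2 .$$
Only $b<CD_2$ needs to be considered. The ratio $(\sigma'_b/\sigma'_{b^+})^2$ is a product of at most $\sqrt{k_2}$ factors $(k_2+\nu)/(k_2-\nu)$. If $k_2<\Lambda^{3/2}$, each factor is at most $2k_2$. Otherwise each is at most $\exp(C\sqrt{\Lambda/k_2})$. In both cases the product is $T^{o(1)}$.

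Since $\sum_b(Q'_b)^2=k_2$, we have $\sum_b|vQ'_b|_2^2=k_2|v|_2^2$. Therefore
$$\|\bar f_{vW}\|_2\leqslant T^{0.02}R\sqrt K\,T^{-0.28}+O(T^{-3})\leqslant T^{-1/2}.$$

(c) The map $W\mapsto(1\pm v)W$ multiplies the measure $\prod W_{rs}^{g_{rs}-1}\mathrm dW_{rs}$ by $\prod(1\pm v_{rs})^{g_{rs}}\geqslant2^{-M}$. This bound does not depend on the dimension. On $A_k$ and its image, $\tau\in[\delta/2,2M_0]$, where $\pi_\tau(\tau)\tau^{1-M}$ is bounded above and away from zero. The claim follows from (A.8). □

Large degrees are handled by counting atoms.

**Proposition A.6.** *If $\sqrt K\leqslant k_1,k_2\leqslant T$, then*
$$\Pi_k\big(f_W\in\Theta,\ \|f_W-\mu\|_2\leqslant T^{-0.1}\big)\leqslant T^{-cD_1\sqrt{k_2}}.$$

*Proof.* Call a cell heavy if its $G$-mass exceeds $T^{-5}$. We first show that on the event in question there are more than $J/2$ heavy cells.

Suppose not. The elements of $V$ that vanish on all heavy cells then form a space of dimension at least $J/2$. Let $p\in\mathcal P$ be the sum of the squares of an orthonormal basis of this space. Such a sum does not depend on the basis and increases with the space. Hence
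$$0\leqslant p\leqslant\sum_{Q_aQ'_b\in V}(Q_aQ'_b)^2\leqslant k_1k_2,\qquad\langle p,1\rangle\geqslant J/2.$$
Since $p$ vanishes on the heavy cells, $W(p)\leqslant M_0/T$.

On the other hand, $\sigma_aQ_a=UP_a$, so Jensen's inequality and (A.3) give $|\sigma_aQ_a|_4^4\leqslant\|P_a\|_4^4\leqslant C\Lambda$. The same holds for $\sigma'_bQ'_b$. By (A.6), $|p|_2\leqslant CJ\Lambda T^{0.02}$. Proposition A.3 now gives $W(p)\geqslant\delta J/4-CJ\Lambda T^{-0.07}$, a contradiction.

Let $n=\lfloor J/2\rfloor$. The first $n$ atoms in the stick-breaking representation of $G$ (Sethuraman, 1994) must miss a heavy cell, so the remaining mass exceeds $T^{-5}$. Minus the logarithm of the remaining mass is gamma distributed with shape $n$ and rate $M$. The probability is therefore at most $(5M\Lambda)^n/n!$. This is at most $T^{-cJ}$, because $J\geqslant c\sqrt K$. □

Define the marginal likelihoods
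$$Z_k=\int L(f_W)\,\mathrm I\{f_W\in\Theta\}\,\Pi_k(\mathrm dW),\qquad Z=\sum_k\rho_1(k_1)\rho_2(k_2)Z_k.$$
Then $\Pi_T(k)=\rho_1(k_1)\rho_2(k_2)Z_k/Z$.

**Proposition A.7.** *Let $q$ be a polynomial of bounded degree in $u$ and degree at most $d_0$ in $\lambda$ that satisfies the inequalities defining $\Theta$ with a fixed margin. On $\Omega_T$, $Z\geqslant L(q)\exp(-Cd_0^2\Lambda)$.*

*Proof.* Apply Proposition A.1 (b) in each variable. It gives $q=f_{W^\circ}$ with $k_1=O(1)$, $k_2=O(d_0^2)$ and all $W^\circ_{rs}\asymp1/k_2$. On the cube $|W-W^\circ|_\infty\leqslant T^{-10}$, we have $f_W\in\Theta$ and $L(f_W)\geqslant L(q)/2$. The volume of the cube, the density (A.8) on it, and $\rho_1(k_1)\rho_2(k_2)$ are each at least $\exp(-Cd_0^2\Lambda)$. □

### A.4 Proof of consistency as given in Theorem 3.2

From now on, $\mu$ is the Fejér mean of $f_0$,
$$\mu(\lambda)=\frac1{2\pi}\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)\mathrm{cov}(X_0,X_n)\cos(\pi\lambda n).$$
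Under stationarity, $\mathrm E\,\mathrm{MI}_t=\mu(\lambda_{j(t)})$ exactly. As a convolution of $f_0$ with a probability kernel, $\mu$ is bounded in $C^\alpha$ and lies in $\Theta$ with a fixed margin. It converges uniformly to $f_0$.

Let $q$ be the best uniform approximation to $\mu$ of degree $d_0$. Jackson's theorem, together with Markov's inequality along dyadic degrees, gives
$$\|q-\mu\|_\infty\leqslant Cd_0^{-\alpha}\leqslant Cd_0/\sqrt T=o(R),\qquad\|q'-\mu'\|_\infty\leqslant Cd_0^{2-\alpha}.\tag{A.9}$$
Hence Proposition A.7 applies to $q$.

The log-likelihood is
$$\ell(f)=-\sum_tF_t(f(x_t))-S(f),\qquad F_t(y)=\ln y+\frac{\mathrm E\,\mathrm{MI}_t}y.$$
For $y\in[\delta,M_0]$ we have, as in Proposition E.1 of Tang et al. (2023),
$$F_t(y)-F_t(\mathrm E\,\mathrm{MI}_t)\asymp(y-\mathrm E\,\mathrm{MI}_t)^2.\tag{A.10}$$
We work on $\Omega_T$ throughout this section.

**Proposition A.8.** *$\Pi_T(k_1+k_2>K\text{ or }W\notin A_k)\leqslant e^{-cK}$.*

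*Proof.* By (A.9) and (A.10), every $f\in\Theta$ satisfies
$$\ell(f)-\ell(q)\leqslant-cT\|f-\mu\|_T^2+Cd_0^2+|S(f)-S(q)|.$$
Combine this with Propositions A.2 (a) and A.7, the first bound of Proposition A.5, and the tails of $\rho_l$. It follows that the events $k_1+k_2>T^{7/9}$ and $\|f-\mu\|_2>T^{-0.1}$ have posterior probability at most $\exp(-cT^{7/9})$.

Outside these events, $f$ and $q$ have effective degree $(CD_1,C(D_2+d_0))$, with both entries at most $T^{2/5}$. Propositions A.2 (c) and A.5 and Young's inequality give
$$\ell(f)-\ell(q)\leqslant-cT\|f-\mu\|_2^2+C\kappa D_1(D_2+d_0)+Cd_0^2+o(k_1+k_2).$$
Moreover, $\kappa D_1d_0\leqslant\kappa^2k_1/\Lambda+d_0^2\Lambda^2=o(k_1)+o(K)$. For any set $E$ of such weights of order $k$, we obtain
$$\Pi_T(k,\,W\in E)\leqslant\Pi_k(E)\exp\Big(-cT\inf_E\|f_W-\mu\|_2^2+C\kappa D_1D_2-c(k_1+k_2)+o(K)\Big).$$
It remains to absorb the term $C\kappa D_1D_2$.

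- If $k_1+k_2>K$ and $\min\{k_1,k_2\}<\sqrt K$, it is $o(k_1+k_2)$.
- If $k_1+k_2>K$ and $\min\{k_1,k_2\}\geqslant\sqrt K$, it is absorbed by $\Pi_k(E)$, by Proposition A.6 and (A.1).
- If $k_1+k_2\leqslant K$ and $E\cap A_k=\emptyset$, it is at most $CK\Lambda^{7/5}$, whereas $T\|f_W-\mu\|_2^2>K\Lambda^2$.

Summing over $k$ completes the proof. □

**Proposition A.9.** *If $k_1,k_2\leqslant K$ and $W\in A_k$, then $\ell(f_W)\leqslant\ell(\bar f_W)+C\kappa D_1D_2$.*

*Proof.* Write $f=f_W$ and $\psi=f-\bar f$. We have $\bar f\in\Theta$ and $\|\bar f-\mu\|_2\leqslant R$. By (A.2) and (A.9), $\|f-\mu\|_\infty\leqslant CK\Lambda R\to0$. Since $F_t''\geqslant c$ near $\mu(\lambda_{j(t)})$,
$$\sum_t\big[F_t(f(x_t))-F_t(\bar f(x_t))\big]\geqslant cT\|\psi\|_T^2+\sum_{j=1}^m\frac{\bar f-\mu}{\bar f^2}(\lambda_j)\sum_{t:j(t)=j}\psi(x_t).$$
By Proposition A.2 (b) and the Cauchy-Schwarz inequality, the last sum is at most $CD_1^2mR\|\psi\|_2+o(1)$ in absolute value. Here $D_1^2mR=o(\sqrt{TD_1})$, because
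$$D_1^3m^2R^2/T\leqslant CK^{5/2}\Lambda^{7/2}T^{-2/3}\to0.$$
Propositions A.2 (b) and A.5 now give
$$\ell(f)-\ell(\bar f)\leqslant-cT\|\psi\|_2^2+C\sqrt{\kappa TD_1D_2}\,\|\psi\|_2+C\leqslant C\kappa D_1D_2.\qquad\square$$

*Proof of Theorem 3.2.* Let $2\leqslant k_1\leqslant K$, $k_2\leqslant K$, $W\in A_k$ and $v\in\mathcal V$. Put $g=\bar f_W$ and $\chi=\bar f_{vW}$, so that $g\pm\chi=\bar f_{(1\pm v)W}$.

First, $g\pm\chi\in\Theta$. Indeed, $g\pm\chi-q$ has effective degree $O(\sqrt{K\Lambda})$ in $\lambda$ and $L_2$-norm at most $3R$. By (A.2), its $C^1$-norm is $O((K\Lambda)^{3/2}R)=O(T^{-2\eta}\Lambda^{5/2})$, and $q$ lies in $\Theta$ with a fixed margin.

Second, at least one of the two perturbations nearly preserves the likelihood. The first-order terms cancel in
$$\ell(g+\chi)+\ell(g-\chi)-2\ell(g)=-\sum_t\left[\ln\Big(1-\frac{\chi^2}{g^2}\Big)+\frac{2\,\mathrm{MI}_t\,\chi^2}{g(g^2-\chi^2)}\right]\geqslant-C\sum_t\mathrm{MI}_t\,\chi^2,$$
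where all functions are evaluated at $x_t$. Apply Proposition A.2 (b) to $\chi$ and Theorem A.1 to $\chi^2$. With Theorem 3.1 (b), this gives
$$\sum_t\mathrm{MI}_t\,\chi^2\leqslant C\big(T+\sqrt{\kappa T}\,D_2^{3/2}\big)\|\chi\|_2^2+o(1)\leqslant C.$$

Put $\Phi(W)=L(\bar f_W)\,\mathrm I\{\bar f_W\in\Theta\}$. We have shown that
$$\Phi(W)\leqslant C\big[\Phi((1+v)W)+\Phi((1-v)W)\big],\qquad W\in A_k,\ v\in\mathcal V.$$
Integrate over $A_k$ and sum over $v$. Parts (c) and (a) of Theorem 3.1, followed by (3.1), give
$$|\mathcal V|\int_{A_k}\Phi\,\mathrm d\Pi_k\leqslant C\int\Phi\,\mathrm d\Pi_k=CZ_{(1,k_2)}.$$
By Proposition A.9 and (A.1),
$$\int_{A_k}L(f_W)\,\Pi_k(\mathrm dW)\leqslant\frac{Ce^{C\kappa D_1D_2}}{|\mathcal V|}\,Z_{(1,k_2)}\leqslant T^{-cD_1\sqrt{k_2}}\,Z_{(1,k_2)}.$$
Consequently,
$$\Pi_T(k,\,W\in A_k)\leqslant\frac{\rho_1(k_1)}{\rho_1(1)}\,T^{-c\sqrt{k_2}}\,\Pi_T\big((1,k_2)\big).\tag{A.11}$$
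Sum over $k$, decrease $c$ to absorb $1/\rho_1(1)$, and add the bound of Proposition A.8. Since $K\geqslant T^{1/6}$, this proves (a).

For (b), fix $n$. The function $f_0$ has positive $L_2$-distance from the polynomials of degree less than $n$. For large $T$, the set $A_k$ is therefore empty whenever $k_2\leqslant n$. Then (A.11) gives $\Pi_T(k_1\geqslant2)\leqslant CT^{-c\sqrt n}+e^{-cK}$ on $\Omega_T$. Since $n$ is arbitrary, (b) follows. □

### A.5 Proof of the detection rate as given in Theorem 3.3

Write $\theta=\theta_T$, and let $\mu$ and $q$ belong to the stationary process with filter $a_0$. Freezing the filter $a_1$ at $u=t/T$ changes its contribution to $\phi_t^*X$ by a variable of $L_2(\mathrm P)$-norm at most
$$\theta\sum_j\ \sup_{u\in[0,1],\,|u'-u|\leqslant m/T}|a_1(u,j)-a_1(u',j)|=o(\theta).$$
After freezing, the cross term in $\mathrm E\,\mathrm{MI}_t$ is $\theta$ times a Fejér mean of $h(t/T,\cdot)$. Since $h$ is uniformly continuous, we obtain uniformly in $t$
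$$\mathrm E\,\mathrm{MI}_t=\mu(\lambda_{j(t)})+\theta h(x_t)+o(\theta).$$

For a function $g$ of $\lambda$, let $y(g)^2=T^{-1}\sum_t(g(x_t)-\mathrm E\,\mathrm{MI}_t)^2$. This is minimized by averaging within each frequency. Hence
$$y(g)\geqslant\theta\big(i^{-1/2}\|h-\bar h\|_2-o(1)\big)\geqslant c\theta.$$
Choose a fixed polynomial $p$ with $\|p-h\|_\infty\leqslant\zeta$, and put $q_1=q+\theta p$. Since $d_0/\sqrt T=o(\theta)$, we have $|q_1(x_t)-\mathrm E\,\mathrm{MI}_t|\leqslant2\zeta\theta$. For a small enough constant $\zeta$, (A.10) shows that every $g=f_W\in\Theta$ with $k_1=1$ satisfies
$$\ell(g)-\ell(q_1)\leqslant-cTy(g)^2+|S(g)-S(q_1)|.$$

We work on $\Omega_T$. If $k_2>T^{7/9}$, the last term is $o(k_2)$ by Proposition A.5. Otherwise, Proposition A.2 (c) gives $\|g-q_1\|_2\leqslant Cy(g)+o(\sqrt{k_2/T})$. Proposition A.5 then yields
$$\ell(g)-\ell(q_1)\leqslant-cT\theta^2+C\kappa(D_2+d_0)+o(k_2).$$
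Since $\kappa D_2\leqslant k_2/\Lambda+\kappa^2\Lambda^2$, in both cases
$$\ell(g)-\ell(q_1)\leqslant-cT\theta^2+Cd_0^2\Lambda+o(k_2).$$
Sum against $\rho_2$ and apply Proposition A.7 to $q_1$. This gives $\Pi_T(k_1=1)\leqslant\exp(-cT\theta^2+Cd_0^2\Lambda)$. The assertion follows because $T\theta^2\geqslant cd_0^2\Lambda^2$. □

### A.6 Proof of inconsistency as given in Theorem 3.4

Here $\mu=f_0=1/(2\pi)$. Split each ordinate into its diagonal and off-diagonal parts,
$$\mathrm{MI}_t=\mathrm{MI}^d_t+\mathrm{MI}^o_t,\qquad\mathrm{MI}^d_t=\mu+\frac1{2\pi N}\sum_{|n-t|\leqslant m}Y_n,\qquad Y_n=X_n^2-1.$$
Proposition A.4 and independence give, using only second moments,
$$\mathrm E\Big(\sum_tz_t\mathrm{MI}^o_t\Big)^2\leqslant C\sum_tz_t^2.\tag{A.12}$$
Fix $p\in(1,\gamma/2)$ with $2/p-1/4<4/\gamma$. Then $\mathrm E|Y_1|^p<\infty$. By the von Bahr-Esseen inequality, the $p$-th absolute moment of a sum of $n$ of the $Y$'s is at most $Cn$ (Petrov, 1995, Chapter 2).

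*Upper bound for the stationary model.* Let $m<n\leqslant T-4m$. Because $i\in\{1,2\}$, the index $n$ lies in exactly $2/i$ windows of frequency $\lambda_j$, and in one more if $n\equiv j+m\bmod im$. Define
$$\hat\mu=\mu+\frac m{\pi NT}\sum_{m<n\leqslant T-4m}Y_n=\mu+O_{\mathrm P}(T^{1/p-1}).$$
Each frequency occurs $T/(im)+O(1)$ times in $\mathcal T$. Therefore
$$G_j:=\sum_{t:j(t)=j}(\mathrm{MI}^d_t-\hat\mu)=\frac{G_j'+G_j''}{2\pi N}+O(|\hat\mu-\mu|).$$
Here $G_j'$ is the sum of the $Y_n$ over the residue class just described. The term $G_j''$ consists of boundedly many sums over intervals within $O(m)$ of the ends of the sample.

The residue classes are disjoint, so $\sum_j(G_j')^2\leqslant(\sum_j|G_j'|^p)^{2/p}=O_{\mathrm P}(T^{2/p})$. Doob's inequality gives $\max_j|G_j''|=O_{\mathrm P}(m^{1/p})$. It follows that
$$\Gamma_T:=\frac mT\sum_jG_j^2=O_{\mathrm P}(T^{2/p-1}\Delta)=o_{\mathrm P}(T^{4/\gamma-1}/\Lambda^2).$$

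Let $g=f_W\in\Theta$ with $k_1=1$, and put $\psi=1/g-1/\hat\mu$. With probability tending to one, $\hat\mu\in[\delta,M_0]$, and then
$$\ell(g)-\ell(\hat\mu)\leqslant-cT\|\psi\|_T^2+C\sqrt{T\Gamma_T}\,\|\psi\|_T+\Big|\sum_t\psi(x_t)\mathrm{MI}^o_t\Big|.$$
On the frequencies $\lambda_j$, the function $\psi$ is within $O(T^{-3})$ of a polynomial of degree less than $d=Ck_2^{2/3}\Lambda^{3/2}$. For $k_2\leqslant T$ this follows from a geometric series, as in Proposition A.5. For $k_2>T$ it follows by interpolation, since $m\leqslant d$.

Let $\varphi_0,\dots,\varphi_{m-1}$ be the polynomials in $\lambda$, ordered by degree, that are orthonormal with respect to summation over $\mathcal T$. Put $O_b=\sum_t\varphi_b(x_t)\mathrm{MI}^o_t$. By (A.12), $\sum_bO_b^2/(b+1)=O_{\mathrm P}(\Lambda)$. Hence, with probability tending to one, $\sum_{b<d}O_b^2\leqslant2d\Lambda^2$ for all $d\geqslant1$ simultaneously. Consequently,
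$$\ell(g)-\ell(\hat\mu)\leqslant C\Gamma_T+Ck_2^{2/3}\Lambda^4$$
for all such $g$. The exponential tail of $\rho_2$ now gives
$$\sum_{k_2}\rho_2(k_2)Z_{(1,k_2)}\leqslant L(\hat\mu)\exp(C\Gamma_T+C\Lambda^{12}).\tag{A.13}$$

*Lower bound for a linear trend.* The score for a linear trend is proportional to
$$\Xi=\sum_t(2t/T-1)(\mathrm{MI}_t-\hat\mu)=\sum_nb_nY_n+O_{\mathrm P}(\sqrt T),$$
where we used (A.12). The $b_n$ are deterministic. Since $\sum_t(2t/T-1)=O(m)$, the term $\hat\mu$ contributes $O(m/T)$ to each of them. Thus $c\leqslant b_n\leqslant C$ for $3T/4\leqslant n\leqslant7T/8$.

Let $x=T^{2/\gamma}/\Lambda$. For these $n$, the tail assumption shows that $b_nY_n$ lies outside any given interval of length $4x$ with probability at least $cx^{-\gamma/2}$. The Kolmogorov-Rogozin inequality (Petrov, 1995, Chapter 2) bounds the probability that the sum lies in such an interval by $C$ times the sum of these lower bounds to the power $-1/2$. Hence
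$$\mathrm P\Big(\Big|\sum_nb_nY_n\Big|\leqslant2x\Big)\leqslant C(Tx^{-\gamma/2})^{-1/2}\to0.$$
Since $\sqrt T=o(x)$, we have $|\Xi|\geqslant x$ with probability tending to one. The law of large numbers and (A.12) also give $\sum_t\mathrm{MI}_t\leqslant CT$ with probability tending to one.

Let $f(u,\lambda)=\hat\mu\,(1+\theta(2u-1))$, where $\theta=c'\operatorname{sign}(\Xi)\,x/T$ for a small constant $c'$. Taylor's formula gives
$$\ell(f)-\ell(\hat\mu)\geqslant\theta\,\Xi/\hat\mu-CT\theta^2\geqslant cx^2/T.$$
This $f$ lies in $\Theta$ with a fixed margin. It is the mixture of order $(2,1)$ with weights $\hat\mu(1\mp\theta)/2$, near which the density (A.8) is bounded below. Integrating over a square of side $T^{-3}$ around these weights yields
$$Z_{(2,1)}\geqslant cT^{-6}L(\hat\mu)\exp\big(cT^{4/\gamma-1}/\Lambda^2\big).$$
Comparison with (A.13) proves the theorem. □
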